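# Strength in Numbers: When the Router Exists in a Federation of Small Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDRM guides queries to the clients of a federated learning (FL) system with a router that maximizes an empirical likelihood (EL) under a density ratio model (DRM). Each client adds $d+1$ parameters to the router, where $d$ is the embedding dimension. We ask whether the maximizer exists when there are many clients and each holds only $n$ samples, possibly far fewer than $d$. We give two sharp answers. For continuous baselines and bounded density ratios, $n=\lfloor d/2\rfloor+1$ is exactly the sample size that guarantees existence as the number of clients $m$ grows, and $n=2$ suffices after removing $o(m)$ clients. For Gaussian clients and every fixed $n\ge2$, the probability of existence is $\exp\{-(m/m_*)^{-\kappa}\}+o(1)$ as $d\to\infty$, with explicit $m_*$ and $\kappa$. For identically distributed clients with two samples each, $m_*$ grows roughly as $d^{3.10}\,3.82^d$.

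## 1 Introduction

Wang et al. (2026a) proposed that an FL server should send each query to the client whose data it most resembles. Their method, FedDRM, models the client distributions as exponential tilts of an unspecified baseline. Profiling out the baseline leaves a cross-entropy loss with one class per client, and the minimizer of this loss is the router. The idea has since been extended to mixtures (Wang et al., 2026b) and to decentralized networks (Ma et al., 2026). The derivation takes place at an optimum, so it presupposes that there is one.

Suppose the clients are thousands of small clinics, each with a handful of patients. In a high-dimensional embedding, any two clinics can be separated by a hyperplane, so no pairwise density ratio has a finite estimate. Each new clinic also brings more parameters than patients. One might expect a larger federation to make matters worse. We show the opposite.

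> *Clients that are pairwise separable can still determine a finite router together. In the Gaussian model, the last obstruction to disappear is a single client that a hyperplane cuts off from all the others.*

Three lines of research bear on this question. DRM theory typically fixes the number of populations and lets their samples grow (Qin & Zhang, 1997; Chen & Liu, 2013). A second line studies existence in logistic regression. The deterministic criterion is due to Albert & Anderson (1984); see Sablica et al. (2026) for a recent extension. Sharp transitions are known for two classes (Cover, 1965; Candès & Sur, 2020), and Baldi & Vershynin (2021) find the first-order threshold for separating one rare class from the rest. The multinomial analyses of Tan & Bellec (2023) and Asgari et al. (2025) keep the number of classes bounded. Closest to our question, De Loera & Hogan (2020) let the number $m$ of classes grow. For identical, centrally symmetric classes, they show that about $\log_2m$ samples per class is the threshold for all class hulls to share a point, and they deduce that all pairwise estimators exist. *These results do not cover the joint estimator when the number of samples per class stays bounded.*

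We make three contributions. *First*, we find the exact distribution-free sample size per client. It is independent of $m$ and requires neither symmetry nor identical clients. *Second*, for Gaussian clients we prove that, with probability tending to one, the router exists exactly when no client is isolated. *Third*, we find the critical number of clients, including its constant factor, and the limit law across the transition.

## 2 Existence of the Router with Many Small Clients

### 2.1 The client head and separation

We hold the embedding fixed. Client $i\in[m]$, where $m\ge2$, has embedded samples $X_{i1},\dots,X_{in}\in\mathbb R^d$ with mean $\bar X_i$. Let $N=mn$. The DRM states that $dP_i/dP_0(x)=\exp(\gamma_i+\xi_i^\top x)$. The client-classification part of the dual EL loss is

$$
\ell(f)=\sum_{i,j}\Big\{\log\sum_{k=1}^m e^{f_k(X_{ij})}-f_i(X_{ij})\Big\},
$$

where $f_1,\dots,f_m$ are affine functions. We say that **the router exists** if $\ell$ has a minimizer that is unique up to adding one affine function to every $f_i$.

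Call $f$ a **separating system** if $f_i(X_{ij})\ge f_k(X_{ij})$ for all $i,j,k$, and call it **trivial** if $f_1=\dots=f_m$. The following criterion is that of Albert & Anderson (1984).

**Lemma 2.1.** *The router exists if and only if every separating system is trivial. If it does not exist and the samples affinely span $\mathbb R^d$, then $\ell$ has no minimizer at all.*

See App. A for a proof. When $\ell$ has no minimizer, weight decay supplies one, but its norm diverges as the penalty vanishes.

Call a client **isolated** if the convex hull of its samples is disjoint from the convex hull of all other samples. An isolated client $i$ prevents existence: take $f_i$ to separate the two hulls and set every other $f_k=0$. If $n=1$ and the samples are distinct, some client is always isolated.

### 2.2 An arbitrary baseline

The DRM leaves $P_0$ unspecified, so we first ask for a guarantee that holds for every continuous baseline. We write *whp* for "with probability tending to one".

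**Theorem 2.2 (Samples per client).** *Fix $d\ge2$, $n\ge1$, $B\ge1$ and a distribution $P_0$ on $\mathbb R^d$ with a Lebesgue density. Let the samples be independent, with $X_{ij}\sim P_i$ and $B^{-1}\le dP_i/dP_0\le B$. As $m\to\infty$:*

*(a) If $n\ge\lfloor d/2\rfloor+1$, the router exists whp.*

*(b) If $n\ge2$, the router exists whp after the removal of $o(m)$ clients.*

*(c) Part (a) is sharp. There is a compactly supported $P_0$ with a density such that, if $n\le\lfloor d/2\rfloor$ and every $P_i=P_0$, then whp the router does not exist.*

See App. B for the proof. The ratio condition holds in any DRM with bounded embeddings and bounded $\xi_i$. Parts (a) and (b) also hold with unequal sample sizes $n_i\ge n$, since extra samples only add constraints on a separating system.

**Remark 2.3 (Why two samples can suffice).** Take $d$ clients holding the pairs $\{e_k,-e_k\}$. Their router exists, and it continues to exist after a small perturbation. For $d\ge3$, a generic perturbation makes the $d$ segments pairwise disjoint. Any large federation contains such a group, and the group forces $f_i$ to agree across almost all the other clients.

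### 2.3 The exact number of clients

To learn how large the federation must be, we use the Gaussian DRM

$$
X_{ij}=\sqrt\rho\,\mu_i+\sqrt{1-\rho}\,Z_{ij},\qquad \mu_i,\ Z_{ij}\ \text{i.i.d. }\mathcal N(0,I_d). \tag{1}
$$

Here $\rho\in[0,1)$ measures covariate shift. Existence is invariant under invertible affine maps, so any other nonsingular covariance in place of $I_d$ gives the same answer. For $n\ge2$, the coordinates of $\bar X_i$ have variance

$$v=\rho+(1-\rho)/n\in(0,1).$$

Let $s>1$ be the unique solution of $(1-v)s=1+\log s$, and put

$$
c=\frac{vs}{2},\qquad \kappa=\frac{\log s}{vs},\qquad
m_*(d)=\left\{\frac{\big(2\sqrt{\pi c}/(en)\big)^{1+\kappa}}{\sqrt\pi\,(s-1)\,s^{(n-1)/2}}\right\}^{1/\kappa}d^{\,3/2+1/\kappa}\,e^{cd}.
$$

**Theorem 2.4 (Number of clients).** *Fix $n\ge2$ and $\rho\in[0,1)$. Under (1), as $d\to\infty$ and uniformly in $m\ge2$,*

$$
\mathbb P(\text{the router exists})=\mathbb P(\text{no client is isolated})+o(1)=\exp\Big\{-\big(m/m_*(d)\big)^{-\kappa}\Big\}+o(1).
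$$

See App. C for the proof. The first equality parallels the role of isolated vertices in the connectivity of random graphs (Erdős & Rényi, 1959).

**Remark 2.5 (Rare clients set the threshold).** The pooled hull reaches a distance of about $\sqrt{2\log m}$ in a typical direction. A typical client mean has norm about $\sqrt{vd}$. Among $e^{cd}$ clients, however, the largest mean has norm about $\sqrt{svd}$. The equation for $s$ says that the hull just reaches this client. Typical clients are tied together much earlier (Lemma C.1). For $n=2$ and $\rho=0$, they need at most about $1.42^d$ clients, whereas the full router needs about $3.82^d$.

## 3 Values of the Threshold

Tab. 1 evaluates the constants of Theorem 2.4. The entries come from the formulas, not from simulation.

**Table 1:** Growth rate $e^c$ of the critical number of clients, and shape $\kappa$ of the transition.

| $n$ | $\rho$ | $v$ | $s$ | $e^c$ | $\kappa$ |
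|---|---|---|---|---|---|
| 2 | 0 | 0.5 | 5.36 | 3.82 | 0.63 |
| 5 | 0 | 0.2 | 2.28 | 1.26 | 1.81 |
| 10 | 0 | 0.1 | 1.70 | 1.09 | 3.12 |
| 10 | 1/9 | 0.2 | 2.28 | 1.26 | 1.81 |

Both exponents depend on sample size and covariate shift only through $v$. At ten samples per client, a shift of $\rho=1/9$ has the same effect on them as discarding half of the data.

## 4 Conclusion

The EL router can exist even though every pairwise estimate diverges. In a large federation, $\lfloor d/2\rfloor+1$ samples per client are necessary and sufficient for a distribution-free guarantee. For Gaussian clients two samples suffice, and the required number of clients has an explicit limit law. These results concern existence for a fixed embedding. The test accuracy of the router in this regime, and the effect of learning the embedding from the same data, remain to be studied.

## References

- A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 1984.
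- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension. arXiv:2502.01953, 2025.
- P. Baldi and R. Vershynin. A theory of capacity and sparse neural encoding. arXiv:2102.10148, 2021.
- E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.
- J. Chen and Y. Liu. Quantile and quantile-function estimations under density ratio model. *Ann. Statist.*, 2013.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
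- J. De Loera and T. Hogan. Stochastic Tverberg theorems with applications in multiclass logistic regression, separability, and centerpoints of data. *SIAM J. Math. Data Sci.*, 2020. arXiv:1907.09698.
- P. Erdős and A. Rényi. On random graphs I. *Publ. Math. Debrecen*, 1959.
- D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.*, 1963.
- Y. Ma, C. Wang and Q. Zhang. Learning to refer: inference-time collaboration in decentralized federated learning. arXiv:2610.26800, 2026.
- J. Qin and B. Zhang. A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika*, 1997.
- L. Sablica, K. Hornik and T. Rusch. The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100, 2026.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- K. Tan and P. Bellec. Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. arXiv:2305.17825, 2023.
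- Z. Wang, X. Zhang, X. Zhang, Y. Liu and Q. Zhang. Beyond aggregation: guiding clients in heterogeneous federated learning. *ICLR*, 2026a. arXiv:2509.23049.
- Z. Wang, P. Li, G. Yang and Q. Zhang. FedSPM: routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085, 2026b.

## A Separating Systems

**Proof of Lemma 2.1.** Adding a separating system to any $f$ cannot increase $\ell$, so a nontrivial one rules out a unique minimizer. If the samples affinely span $\mathbb R^d$, a nontrivial system satisfies one of its inequalities strictly, and adding it strictly decreases $\ell$.

Conversely, suppose all separating systems are trivial, and fix $f_1=0$. We have $\ell(f)\ge\sum_{i,j}(\max_kf_k-f_i)(X_{ij})$. The right side is continuous, positively homogeneous, and positive for $f\ne0$. Hence $\ell$ attains its minimum. The Hessian vanishes in a direction $f$ only if all $f_k$ agree at every sample. Such an $f$ is separating, hence zero, so the minimizer is unique. ∎

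For a separating system, write $F=\max_kf_k$. This function is convex and equals $f_i$ on the samples of client $i$. Subtracting from the whole system an $f_k$ that attains the maximum at the origin gives $F\ge0$ and $F(0)=0$. We call such a system **normalized**. Whenever $F\ge0$, the set $\{F=0\}$ is convex.

**Lemma A.1 (Absorption).** *Suppose $F\ge0$, and $F=0$ on an open set $U$. If the hull of client $i$ meets $U$, then $f_i\equiv0$, and so $F$ vanishes on that client's samples.*

*Proof.* We have $f_i\ge0$ on the client's hull and $f_i\le0$ on $U$. Thus the affine function $f_i$ has a local maximum with value zero. ∎

In both of our models the samples are almost surely in general position, which gives the following fact.

**(GP)** If a nonconstant affine function is nonnegative on one set of samples and nonpositive on a disjoint set, then the two sets have disjoint hulls.

Indeed, the samples where the function vanishes are affinely independent, so a small perturbation makes all the signs strict.

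## B Proof of Theorem 2.2

### B.1 A seed

Consider $d$ clients holding $\{e_k,-e_k\}$ and a normalized separating system for them. Then

$$F(e_k)+F(-e_k)=2f_k(0)\le0.$$

So $F$ vanishes on the cross-polytope, and Lemma A.1 gives $f_k\equiv0$ for all $k$.

The same conclusion holds for all nearby configurations. Otherwise, take configurations converging to this one, each with a separating system that has $f_1=0$ and a coefficient vector of unit norm. A subsequential limit would be a nontrivial separating system for the original pairs.

Choose $\varepsilon\in(0,1/2)$ so small that, after moving each $\pm e_k$ by at most $\varepsilon$, all separating systems are still trivial and the hull still contains the ball of radius $\varepsilon$ about $0$. Let $x_0$ be a Lebesgue density point of the set where the density of $P_0$ is positive. For small $t>0$, the open balls of radius $t\varepsilon$ about $x_0$ and about each $x_0\pm te_k$ have positive $P_0$-measure. Let $U$ be the ball about $x_0$.

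For each $k$, every client has probability bounded away from zero of placing its first two samples in the balls about $x_0+te_k$ and $x_0-te_k$. So whp there is such a client for every $k$. We call these $d$ clients the *seed*. In any separating system the seed functions coincide. After subtracting their common value, we have $F\ge0$ everywhere and $F=0$ on $U$.

### B.2 Counting separable subsets

Let $Y_1,\dots,Y_M$ be i.i.d. from $P_0$. An *$n$-set* is a subset of size $n$ whose hull is disjoint from the hull of the remaining points. Let $q(M)$ be the probability that $\{Y_1,\dots,Y_n\}$ is an $n$-set, and let $V$ be the union of all $n$-sets.

The boundary of a convex set is Lebesgue-null. Hence $Y_1$ lies almost surely in the interior of the convex hull of the support of $P_0$, and so it lies whp in the hull of a growing independent sample. Split the other $M-1$ points into $n$ groups of nearly equal size. An $n$-set containing $Y_1$ avoids one group, and the hull of that group then misses $Y_1$. Therefore

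$$q(M)\le\mathbb P(Y_1\in V)\to0,\qquad \mathbb E|V|=o(M).$$

Clarkson & Shor (1989) proved that $k$ points in general position in $\mathbb R^d$ have at most $C_{n,d}\,k^{\lfloor d/2\rfloor}$ $n$-sets. Every $n$-set of the sample is an $n$-set of $V$. By exchangeability,

$$
q(M)\le \binom Mn^{-1}C_{n,d}\,M^{\lfloor d/2\rfloor-1}\,\mathbb E|V|=o\big(M^{\lfloor d/2\rfloor-n}\big). \tag{2}
$$

### B.3 Parts (a) and (b)

The law of $(X_{i1},X_{i2})$ dominates $B^{-2}P_0|_U\otimes P_0$. On an enlarged probability space, we can therefore *mark* the clients independently with probability $\theta=B^{-2}P_0(U)$, in such a way that a marked client has $X_{i1}\in U$ and $X_{i2}\sim P_0$.

Call client $k$ *exposed* if its hull misses the hull of the second samples of the other marked clients. The joint law of its samples is at most $B^nP_0^{\otimes n}$. By a Chernoff bound on the number of marks,

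$$\mathbb P(k\text{ is exposed})\le B^nq(\lfloor\theta m/2\rfloor)+e^{-\Omega(m)}. \tag{3}$$

Keep the seed, the marked clients and the unexposed clients. Take a separating system for this federation and subtract the common seed function. Lemma A.1 gives $f_i\equiv0$ for every marked client. Suppose $f_k\not\equiv0$ for an unexposed client $k$. Then $f_k$ is nonnegative on the samples of $k$, and nonpositive on $U$ and on all marked samples. It is therefore nonconstant, and (GP) shows that $k$ is exposed, a contradiction. So the router exists for the retained clients.

By (3), the expected number of exposed clients is $o(m)$, which proves (b). If $n\ge\lfloor d/2\rfloor+1$, this expectation is $o(1)$ by (2), which proves (a). ∎

### B.4 Part (c)

We smooth the neighborly construction of Gale (1963). Let $\omega(t)=(t,t^2,\dots,t^d)$ and $K=\operatorname{conv}\omega([0,1])$. Take independent $S,T$ uniform on $(0,1)$ and $W$ uniform on $K$. Let $P_0$ be the law of

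$$(1-e^{-1/S})\,\omega(T)+e^{-1/S}\,W.$$

It is supported on $K$. It has a density, because its conditional law given $(S,T)$ has one.

Whp the $N$ values $T_{ij}$ are at least $m^{-3}$ apart. A given client satisfies $e^{-1/S_{ij}}<m^{-6n}/2$ for all $j$ with probability $(6n\log m+\log2)^{-n}$, so whp some client $i$ does.

Since $2n\le d$, there is an affine $g$ with $g(\omega(t))=\prod_j(t-T_{ij})^2$, and $0\le g\le1$ on $K$. On the samples of client $i$ we have $g<m^{-6n}/2$. On all other samples we have $g\ge(1-e^{-1})m^{-6n}$. Hence client $i$ is isolated. ∎

## C Proof of Theorem 2.4

Until App. C.6 we assume $m\asymp m_*(d)$, so that $\log m=cd+O(\log d)$. Positive constants $C$ and $\eta$ do not depend on $d$ and may change from line to line. We use three basic facts:

- The mean $\bar X_i\sim\mathcal N(0,vI)$ is independent of the residuals $X_{ij}-\bar X_i$, each of which has law $\mathcal N(0,(1-v)I)$.
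- The direction $u_i=\bar X_i/\|\bar X_i\|$ is uniform and independent of $\|\bar X_i\|$.
- Whp every sample has norm at most $C\sqrt d$.

Call $A>0$ **good** if, whp, every normalized separating system has $F=0$ on the ball of radius $\sqrt{Ad}$ about the origin. We show that every $A<2c$ is good, deduce that only isolated clients matter, and then count them. Comparing a class mean with a ball inside a Gaussian hull follows Baldi & Vershynin (2021). Here we must also show that the convex function $F$ vanishes on that ball.

### C.1 The typical clients

Since $(1-v)s>1$, we have $2c>v/(1-v)>-\log(1-v)$. The next lemma uses only this inequality and $\log m\sim cd$. Its proof builds a coupling of the martingale type associated with the convex order (Strassen, 1965).

**Lemma C.1.** *Some $A>v$ is good.*

*Proof.* Choose $a,t>0$ with $v<a^2<t^2<1-e^{-2c}$. Let $\mathcal T$ be the set of clients with

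$$\|\bar X_i\|\le a\sqrt d\quad\text{and}\quad\big|\|X_{ij}\|/\sqrt d-1\big|\le d^{-1/4}\ \text{ for all }j.$$

A client belongs to $\mathcal T$ with probability $1-o(1)$. For a unit vector $u$, the cone $S(u)=\{x:u^\top x\ge t\|x\|\}$ has Gaussian measure $p=(1-t^2)^{d/2}e^{o(d)}$. Thus $mp\ge e^{\eta d}$.

*Step 1: samples in a cone.* By rotation invariance, the event $\{k\in\mathcal T,\ X_{kj}\in S(u)\}$ has probability $(1-o(1))p$. Given this event, the direction $\Theta$ of $X_{kj}$ is uniform on the spherical cap and independent of $\|X_{kj}\|$. The conditional mean of $X_{kj}$ is therefore $bu$, where $b\ge(t-o(1))\sqrt d$ does not depend on $u$ or $j$.

The conditional covariance is invariant under rotations fixing $u$. Its eigenvalue along $u$ is at least $(d/2)\operatorname{Var}(u^\top\Theta)$, and its other eigenvalues are at least $\frac12\mathbb E\{1-(u^\top\Theta)^2\}$. The density of $u^\top\Theta$ is proportional to $(1-z^2)^{(d-3)/2}$ on $[t,1]$, so it is at most $Cd$. Hence all the eigenvalues are at least $\eta/d$.

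*Step 2: exact convex combinations.* Condition on client $i$ and fix $j$. Let $y_1,\dots,y_M$ be the samples $X_{kj}\in S(u_i)$ with $k\in\mathcal T\setminus\{i\}$. Given $M$, they are i.i.d. from the law of Step 1 and have norm at most $2\sqrt d$. Let $\bar y$ and $\hat\Sigma$ be their empirical mean and covariance.

By the Chernoff and Hoeffding bounds, outside an event of probability $\exp(-e^{\eta d})$, we have $M=(1+o(1))mp$, and the entries of $\bar y$ and $\hat\Sigma$ are within $M^{-1/3}$ of their population values. The weights

$$w_l=M^{-1}\{1-(y_l-\bar y)^\top\hat\Sigma^{-1}(\bar y-bu_i)\}$$

are then uniformly $(1+o(1))/(mp)$. They satisfy $\sum_l w_l=1$ and $\sum_l w_ly_l=bu_i$.

Average over $j$ and take a union bound over $i$. Whp, each $bu_i$ is a convex combination $\sum_xw_{ix}x$ of samples $x\in S(u_i)$ from $\mathcal T\setminus\{i\}$, with $w_{ix}\le(1+o(1))/(nmp)$.

For a sample $x$ of client $k$, the number of $i\ne k$ with $x\in S(u_i)$ is $\operatorname{Bin}(m-1,p)$. So whp $\sum_iw_{ix}\le(1+o(1))/n$ for all $x$ simultaneously.

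*Step 3: contraction.* Take any normalized system and put $T=n^{-1}\sum_{i\in\mathcal T}\sum_jF(X_{ij})\ge0$. Using convexity, $F\ge0$ and $F(0)=0$,

$$
T=\sum_{i\in\mathcal T}f_i(\bar X_i)\le\sum_{i\in\mathcal T}F(\bar X_i)\le\frac{a\sqrt d}{b}\sum_{i\in\mathcal T}F(bu_i)\le\frac{a\sqrt d}{b}\sum_xF(x)\sum_iw_{ix}\le\Big(\frac at+o(1)\Big)T.
$$

Since $a<t$, this forces $T=0$. So $F$ vanishes on the hull of the samples of $\mathcal T$.

Finally, take a $1/d$-net of the unit sphere with at most $(3d)^d$ points. Whp, $S(u)$ contains a sample of $\mathcal T$ for every $u$ in the net. The support function of the hull is then at least $(t-o(1))\sqrt d$ in every direction. Hence $a^2$ is good. ∎

### C.2 Growing the ball

**Lemma C.2.** *Every $A\in(0,2c)$ is good.*

*Proof.* Let $A>v$ be good, and let $\alpha,\beta\ge0$ satisfy

$$\alpha^2+v<A,\qquad \alpha^2/v+\beta^2/(1-v)<2c.$$

Fix a unit vector $u$ and consider three independent events for client $i$:

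- $u^\top\bar X_i\in[\alpha\sqrt d,\alpha\sqrt d+1]$;
- the component of $\bar X_i$ orthogonal to $u$ has squared norm at most $vd$;
- $u^\top(X_{i1}-\bar X_i)\ge\beta\sqrt d$.

They occur together with probability $\exp[-\frac d2\{\alpha^2/v+\beta^2/(1-v)\}-o(d)]\ge e^{\eta d}/m$. So whp, for every $u$ in the net above, they occur for some client.

That client has $\|\bar X_i\|^2<Ad$, so $F(X_{i1})=0$ by Lemma A.1. It also has $u^\top X_{i1}\ge(\alpha+\beta)\sqrt d$. Since $\{F=0\}$ is convex and all samples have norm at most $C\sqrt d$, every positive number below $(\alpha+\beta)^2$ is good.

For $x\in[0,2cv^2]$, set $\beta(x)=\sqrt{(1-v)(2c-x/v)}$ and

$$H(x)=\big(\sqrt x+\beta(x)\big)^2-x=2\sqrt x\,\beta(x)+\beta(x)^2.$$

The function $H$ is concave, with endpoint values $2c(1-v)$ and $2c(1-v^2)$. Hence $H\ge2c(1-v)=v+v\log s$.

Let $A_*>v$ be the supremum of the good values. We have shown that $A_*\ge x+H(x)$ whenever $x\in[0,2cv^2]$ and $x<A_*-v$. If $A_*-v\le2cv^2$, letting $x\uparrow A_*-v$ gives $A_*\ge A_*+v\log s$, which is impossible. So we may take $x=2cv^2$, which gives $A_*\ge2c$. ∎

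### C.3 Only isolated clients obstruct existence

Fix a small $\delta>0$, and call client $i$ **extreme** if $\|\bar X_i\|^2\ge(2c-\delta)d$. For $z>1$ we have $\mathbb P(\chi_d^2\ge zd)\le e^{-dI(z)}$, where $I(z)=(z-1-\log z)/2$. The equation for $s$ says that $I(s)=c$, and $0<I'<1/2$ on $(1,\infty)$. Hence, for large $d$,

$$
\mathbb E\,\#\{\text{extreme clients}\}\le e^{\delta d/(2v)},\qquad\text{and whp }\ \max_i\|\bar X_i\|^2\le(2c+\delta)d. \tag{4}
$$

**Lemma C.3.** *For every sufficiently small $\delta$, the following holds whp. Every isolated client is extreme, and if the router does not exist then some client is isolated.*

*Proof.* By Lemmas C.2 and A.1, whp every normalized system has $f_k\equiv0$ for all non-extreme $k$, and there are at least two such clients. An isolated client $i$ yields a system in which $f_i$ differs from every other $f_k$. So $i$ must be extreme.

For a sample $x$ of a client $k\ne i$, the spherical cap bound gives

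$$\mathbb P\Big(u_i^\top x>2\sqrt{\delta/v}\,\|x\|\ \Big|\ \|\bar X_i\|,\ \text{client }k\Big)\le e^{-2\delta d/v}.$$

By (4), the expected number of such violations with both $i$ and $k$ extreme is at most $ne^{-\delta d/v}$. So whp there is none.

Now take a nontrivial normalized system and an index $i$ with $f_i\not\equiv0$. Then $i$ is extreme. The function $f_i$ is nonnegative on the samples of $i$ and nonpositive on the ball of radius $\sqrt{(2c-\delta)d}$. So it is a positive multiple of $u^\top x-h$, where $\|u\|=1$ and

$$u^\top\bar X_i\ge h\ge\sqrt{(2c-\delta)d}.$$

With (4), this gives $\|u-u_i\|^2\le2\delta/c$. Every sample $x$ of another extreme client therefore has $u^\top x\le C\sqrt{\delta d}$, with $C$ independent of $\delta$. This is less than $h$ when $\delta$ is small. On the samples of a non-extreme client $k$, we have $f_i\le f_k=0$. By (GP), client $i$ is isolated. ∎

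### C.4 How far the pooled hull reaches

Let $\varphi$ be the standard normal density. For fixed $\Lambda>0$, define $r_\Lambda>0$ by

$$eN\varphi(r_\Lambda)/r_\Lambda=\Lambda d. \tag{5}$$

Then $r_\Lambda$ decreases in $\Lambda$, and $r_\Lambda^2=2cd+O(\log d)$.

We use the following result of Amelunxen et al. (2014, Thm. 7.1). For a closed convex cone $\Gamma$ and a standard normal vector $g$, let

$$\Delta(\Gamma)=\mathbb E\Big(\sup_{w\in\Gamma,\,\|w\|\le1}w^\top g\Big)^2.$$

Let $L$ be a uniformly random subspace of codimension $k$, and put $\lambda=|\Delta(\Gamma)-k|$. Outside an event of probability at most $4\exp[-\lambda^2/\{8(\Delta(\Gamma)+\lambda)\}]$, we have $\Gamma\cap L=\{0\}$ if $\Delta(\Gamma)<k$, and $\Gamma\cap L\ne\{0\}$ if $\Delta(\Gamma)>k$.

**Lemma C.4.** *Let $K$ be the hull of the samples of $m-1$ clients drawn from (1) in dimension $D$, where $d-n<D\le d$. Let $u$ be a fixed unit vector.*

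*(a) If $\Lambda<1$, then whp $K$ misses the ray $\{xu:x\ge r_\Lambda\}$.*

*(b) If $\Lambda>1$, then $K\supseteq\{xu:|x|\le r_\Lambda\}$ with probability at least $1-e^{-\eta d}$.*

*Proof.* Take $u=e_1$ and write $r=r_\Lambda$. Write the $l$-th sample as $(r+z_l/r,\ y_l)$ with $y_l\in\mathbb R^{D-1}$. The matrix $Y$ with rows $y_l$ is independent of $z$. The hull $K$ meets the ray exactly when $Y^\top w=0$ for some nonzero $w$ in

$$\Gamma=\{w\ge0:\ w^\top z\ge0\}.$$

By (5), $N$ times the density of $z_l$ equals

$$\Lambda d\,e^{-z-1}e^{-z^2/(2r^2)}. \tag{6}$$

Let $\nu(dz,dg)=e^{-z-1}\varphi(g)\,dz\,dg$. Integrating first in $z$ gives, for $\theta>0$,

$$J(\theta):=\int(g+\theta z)_+^2\,d\nu=2\theta^2e^{1/(2\theta^2)-1}.$$

At $\theta_0=1/\sqrt2$ we have $J=1$ and $J'=0$. For $\theta>\theta_0$ we have $J'>0$.

(a) We can write $Y=\Sigma^{1/2}G$, where $G$ has i.i.d. standard normal entries and $\Sigma$ is the correlation matrix between samples. This matrix is positive definite, with unit diagonal and nonnegative entries. So $\|\Sigma^{1/2}w\|\ge\|w\|$ for $w\ge0$. For $w\in\Gamma$ with $\|\Sigma^{1/2}w\|\le1$, it follows that

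$$w^\top\Sigma^{1/2}g\le w^\top(\Sigma^{1/2}g+\theta_0z)\le\|(\Sigma^{1/2}g+\theta_0z)_+\|.$$

Hence $\Delta(\Sigma^{1/2}\Gamma)\le\sum_l\psi(z_l)$, where $\psi(z)=\mathbb E(g_1+\theta_0z)_+^2$.

By (6), this sum has mean at most $\Lambda d$. Its variance is at most $nN\,\mathbb E\psi(z_1)^2=O(d)$, because clients are independent. So whp $\Delta(\Sigma^{1/2}\Gamma)\le(1+\Lambda)d/2$. Condition on $z$ and apply the cited theorem to $\Sigma^{1/2}\Gamma$ and $L=\ker G^\top$, which has codimension $D-1$.

(b) Keep from each client only the sample with the largest first coordinate, and define $Y$ and $\Gamma$ from these samples. The rows of $Y$ are now i.i.d. standard normal and independent of $z$.

Given that one sample has first coordinate $r+O(1/r)$, the other first coordinates in its client have mean $\rho r+o(1)$ and variance at most one. That sample is therefore the largest with probability $1-o(1)$. So $m-1$ times the density of a retained $z_l$ is $(1+o(1))\Lambda d\,e^{-z-1}$, uniformly on compact sets.

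For $W=(g+\theta z)_+$, we have $\int Wz\,d\nu=J'/2$ and $\int Wg\,d\nu=J-\theta J'/2$. Take $\theta$ slightly above $\theta_0$, and then set $W$ to zero outside a large square. This gives a bounded, compactly supported $W\ge0$ and an $\varepsilon>0$ with

$$\int Wz\,d\nu>0,\qquad\int Wg\,d\nu>0,\qquad\Lambda\,\frac{(\int Wg\,d\nu)^2}{\int W^2\,d\nu}>1+2\varepsilon.$$

Put $w_l=W(z_l,g_l)$. Each of $w^\top z$, $w^\top g$ and $\|w\|^2$ is a sum of independent bounded terms with total variance $O(d)$. Its mean is $(1+o(1))\Lambda d$ times the corresponding integral. By Bernstein's inequality, with probability at least $1-e^{-\eta d}$ over $(z,g)$,

$$w\in\Gamma\quad\text{and}\quad w^\top g/\|w\|\ge\sqrt{(1+2\varepsilon)d}.$$

Apply Markov's inequality to the conditional failure probability given $z$. It shows that $\Delta(\Gamma)\ge(1+\varepsilon)d$ with probability at least $1-e^{-\eta d/2}$. By the cited theorem, $K$ meets the ray except with exponentially small probability. The same holds for the opposite ray, and convexity gives (b). ∎

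### C.5 Counting isolated clients

Let $E_i$ be the span of the residuals of client $i$, which has dimension $n-1$. Let $p_i$ be the projection of $\bar X_i$ onto $E_i^\perp$, and put $h_i=\|p_i\|$. The variables $h_i^2/v$ are independent with law $\chi^2_D$, where $D=d-n+1$.

*The tail of $h_i$.* By Stirling's formula, the $\chi_D^2$ density at $sd+y$, for $y=O(\log d)$, is asymptotic to

$$\frac{e^{-cd}\,e^{-(1-1/s)y/2}}{2s\sqrt{\pi d}\ s^{(n-1)/2}}.$$

The ratio of the tail to the density at that point tends to $2s/(s-1)$. Define $y$ by $r_\Lambda^2=v(sd+y)$. Then (5) gives

$$e^{-vy/2}\sim\Lambda\,\frac{2\sqrt{\pi c}}{en}\,\frac{d^{3/2}e^{cd}}{m}.$$

Since $(1-1/s)/v=1+\kappa$, these formulas combine to

$$m\,\mathbb P(h_i>r_\Lambda)\sim\Lambda^{1+\kappa}\,(m/m_*)^{-\kappa}. \tag{7}$$

Fix $\varepsilon\in(0,1)$. We claim that whp

$$\{i:h_i>r_{1-\varepsilon}\}\subseteq\{i:i\text{ is isolated}\}\subseteq\{i:h_i>r_{1+\varepsilon}\}. \tag{8}$$

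*First inclusion.* Condition on client $i$ with $h_i>r_{1-\varepsilon}$, and project onto $E_i^\perp$. All its samples map to $p_i$, while the other clients follow (1) in dimension $D$. By Lemma C.4(a), client $i$ is isolated with conditional probability $1-o(1)$, uniformly in its samples. By (7), the expected number of exceptions is $o(1)$.

*Second inclusion.* By Lemma C.3 and (4), we need only consider extreme clients with $\|\bar X_i\|^2\le(2c+1)d$. Condition on this norm.

With probability $1-e^{-\eta d}$, the Gram matrix of the vectors $Z_{ij}/\sqrt d$ is within a small constant of the identity. The residuals then form a nearly regular simplex, which contains the ball of radius $\eta\sqrt d$ about $0$ in $E_i$. Since $u_i$ is uniform and independent of $E_i$, the vector $p_i-\bar X_i\in E_i$ lies in this ball except with exponentially small probability. In that case $p_i$ belongs to the hull of client $i$.

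If also $h_i\le r_{1+\varepsilon}$, Lemma C.4(b) in dimension $d$ puts $p_i$ in the hull of the other clients, again except with exponentially small probability. Client $i$ is then not isolated. The exponential rates here do not depend on $\delta$. By (4), the expected number of exceptions is at most $e^{\delta d/(2v)-\eta d}$, which tends to zero once $\delta$ is small enough. This proves (8).

Since the $h_i$ are independent, (7) and (8) give

$$
e^{-(1+\varepsilon)^{1+\kappa}(m/m_*)^{-\kappa}}-o(1)\le\mathbb P(\text{no client is isolated})\le e^{-(1-\varepsilon)^{1+\kappa}(m/m_*)^{-\kappa}}+o(1).
$$

Letting $\varepsilon\downarrow0$ and applying Lemma C.3 proves the theorem when $m\asymp m_*(d)$.

### C.6 Outside the critical window

Adding coordinates preserves both nontrivial separating systems and isolated clients. So, for fixed $m$, both probabilities in the theorem are nonincreasing in $d$. The first is at most the second. Also $m_*(d+1)/m_*(d)\to e^c$. After passing to subsequences, three cases remain. Fix $T>1$.

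- **$m/m_*(d)\to\infty$.** Let $d'\ge d$ be the largest dimension with $m\ge Tm_*(d')$. Then $m\asymp m_*(d')$, so the router exists in dimension $d$ with probability at least $\exp(-T^{-\kappa})-o(1)$.
- **$m/m_*(d)\to0$ and $m\to\infty$.** Let $d'\le d$ be the smallest dimension with $m\le m_*(d')/T$. Then $d'\to\infty$ and $m\asymp m_*(d')$. So the probability that no client is isolated in dimension $d$ is at most $\exp(-T^{\kappa})+o(1)$.
- **$m$ is bounded.** For large $d$ the samples are affinely independent, so every client is isolated.

Letting $T\to\infty$ completes the proof. ∎
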